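# Tuning-Free Demand Learning with Sticky Prices: Following the Leader Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition.** A seller learns which of finitely many demand models is true. Prices can change only between periods, and the traffic in each period is unknown in advance. The adaptive risk learning policy of Pakiman et al. (2020) bounds regret, with high probability, by the traffic in a few initial blocks of periods, but it must be given a risk level $\delta$. We ask whether one policy can give such a bound at every risk level, and how many blocks it needs.

**Methodology/results.** A policy tuned to one level needs only $D$ blocks, where $D$ is the depth of a decision tree for the optimal price. For tuning-free policies we determine the number exactly, for every finite class and every true model. It is the length $L$ of the longest chain of wrong models, each of which fits the true demand at the optimal prices of its predecessors. Follow-the-leader on pooled data attains this number, and no tuning-free policy does better, even if it is told the arrival pattern. On a ladder of $n$ prices, $D\le\log_2 n$ while $L=n-1$. Serving $h$ levels takes between $\min\{h,L\}$ and $hD$ blocks, and both extremes occur. If $L$ is infinite, no tuning-free policy exists, and a mispricing risk $\epsilon_k\downarrow0$ after $k$ blocks is attainable exactly when $\sum_k\epsilon_k=\infty$.

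**Managerial implications.** Designed price experiments save busy periods only for a seller who limits the risk levels she protects. A seller who wants protection at all levels can check from the candidate curves whether that is possible. If it is, she can simply price for the best-fitting model.

## 1. Introduction

We consider a seller who posts one price per period and does not know the demand curve, only a finite list of candidates. Some periods bring a handful of customers and others bring most of the season's traffic. She learns which is which only after the price is set. A quiet period teaches her little. A busy period reveals demand at one price almost exactly, but is expensive if that price is wrong.

Pakiman et al. (2020) introduce this problem and propose adaptive risk learning (ARL). ARL holds a price until enough customers have seen it, discards the models that do not fit, and moves to another price. Their regret bound is proportional to the traffic in the first $K$ such *blocks* of periods, where $K$ is the number of rounds of elimination. The number of blocks matters because each may contain an arbitrarily busy period.

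ARL adapts to the arrival pattern, but not to the level of risk. Its block size is computed from an input $\delta$, and its bound says nothing about rarer events. The appropriate $\delta$ depends on how much traffic is still to come, which is what the seller does not know. It is therefore natural to ask whether $\delta$ can be removed, so that a single policy controls every quantile of regret.

We find that removing $\delta$ changes which policy is best. Suppose that the optimal price is one of $n$ rungs of a ladder, and that demand at any rung reveals whether the optimum lies above, below, or at it. With $\delta$ given, the seller bisects and needs at most $\log_2 n$ blocks. Without $\delta$ she needs $n-1$.

The reason is as follows. A few quiet periods can, with small probability, suggest the lowest rung. A policy that promises low regret at moderate confidence must act on this impression. If the next period is busy, it is spent learning only that the lowest rung is wrong. Somewhat less quiet periods can then suggest the second rung, and so on. Each step is rarer than the last, but its probability does not shrink as the busy periods grow. A guarantee at every level must therefore allow for the whole sequence.

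### 1.1. Contributions

1. We determine the exact number of blocks that a tuning-free policy needs under each true model $\theta$. It is a combinatorial quantity $L(\theta)$, and follow-the-leader (FTL) on pooled data attains it for all $\theta$ at once (Theorems 1 and 2). The lower bound allows randomization, arbitrary block sizes, and advance knowledge of the arrival pattern. The same quantity determines when one policy can have sublinear expected regret on all favorable patterns (Corollary 1).

2. We characterize the number of blocks needed to serve $h$ risk levels. It rises from the decision-tree depth $D$ at $h=1$ to $L=\max_\theta L(\theta)$. It never exceeds $hD$, and for some classes it equals $hD$, so each added level costs a whole new search (Theorem 3).

3. For classes with $L=\infty$, we find exactly how fast the risk of mispricing a period can fall with the number of blocks (Theorem 4).

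### 1.2. Novelty and Related Literature

Pakiman et al. (2020) prove a regret bound for a version of FTL when the candidate curves never meet. They do not give matching lower bounds or consider more than one risk level. Cheung et al. (2017) study finitely many demand curves when the seller chooses the times of a limited number of price changes. Qiao and Wu (2026) study batches imposed by the environment, with expected regret and unstructured arms.

The closest work on FTL is Slivkins et al. (2025). They show that the greedy algorithm succeeds in a finite structured bandit exactly when the true model has no *decoy*, a notion that we borrow. Karajgikar et al. (2026) give an analogous criterion for bounded regret under partial monitoring. These results say when greedy succeeds. We show that, in the number of blocks, no tuning-free policy can outperform it.

The quantity $L$ is a variant of the eluder dimension of Russo and Van Roy (2013), and Theorem 1 adapts their least-squares and counting arguments to blocks. Jia et al. (2024) prove lower bounds in terms of the eluder dimension for specially constructed classes with varying noise. Our characterization is an equality that holds for every class.

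Devroye et al. (2016) distinguish estimators built for one confidence level from those valid at many, and our question is a sequential analogue. Liu et al. (2024) study per-round guarantees at a given level. The impossibility in Theorem 2(i) is a version of a known conflict between stopping exploration and learning with certainty (Graves and Lai 1997, Dann et al. 2017), and we include it for completeness.

Our change of measure is the Cauchy–Schwarz step of Brown and Low (1996). The game in §4.1 is related to searching with lies (Pelc 2002), and the policy in §4.2 uses the random exploration of Auer et al. (2002).

### 1.3. Structure

In §2, we state the model and the guarantees. In §3, we characterize tuning-free learning. In §4, we treat finitely many levels and classes with decoys. In §5, we evaluate the results on specific instances, and §6 concludes. Proofs are in the electronic companion.

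## 2. Constrained Dynamic Pricing without a Risk Level

Write $[l]=\{1,\dots,l\}$. There is a set $\mathcal P$ of $n$ prices and a set $\Theta$ of $m$ models. In period $t\in[T]$ the seller posts $p_t$, and then $N_t\ge0$ customers arrive. Under the true model $\theta$, their demands are independent draws from a distribution $\nu(p_t;\theta)$ with mean $\mu(p_t;\theta)$.

The *arrival pattern* $(N_1,\dots,N_T)$ is an arbitrary deterministic sequence of any length, with total $M$. A policy may randomize and may use $T$ and all past observations, but it does not see $N_t$ before choosing $p_t$. An *informed* policy may also use the entire pattern.

Let $r(p;\theta)=p\,\mu(p;\theta)$. Each model has a unique revenue-maximizing price $p^\star(\theta)$, and these prices are not all equal. Regret is the random variable

$$R=\sum_{t=1}^T N_t\big[r(p^\star(\theta);\theta)-r(p_t;\theta)\big].$$

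Let $\Delta$ and $\bar\Delta$ be the smallest and largest per-customer losses from a suboptimal price, over all models. Let $c$ and $\bar c$ be the smallest and largest nonzero values of $|\mu(p;\theta)-\mu(p;\theta')|$. Our upper bounds use the first assumption below, and our lower bounds use the second.

**Assumption 1.** There are $v>0$ and $b\ge0$ such that every demand $d\sim\nu(p;\theta)$ satisfies $\mathbb E\,e^{\lambda(d-\mu(p;\theta))}\le e^{\lambda^2v^2/2}$ for $|\lambda|\le1/b$.

**Assumption 2.** At each price, models with equal means have equal distributions. Distributions at the same price are mutually absolutely continuous, and

$$\kappa:=\max_{p,\theta,\theta'}\int\Big(\frac{d\nu(p;\theta')}{d\nu(p;\theta)}\Big)^2d\nu(p;\theta)<\infty .$$

Both hold for Gaussian noise of fixed variance, for Poisson demand with positive means, and for purchase probabilities in $(0,1)$. Assumption 2 excludes noise whose support moves with the mean.

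For a positive integer $x$, cut the horizon into consecutive *blocks* of at least $x$ customers. Set $\tau_0(x)=0$ and

$$\tau_k(x)=\min\Big\{t:\sum_{s=\tau_{k-1}(x)+1}^{t}N_s\ge x\Big\},\qquad B_k(x)=\sum_{t\le\min\{\tau_k(x),T\}}N_t,$$

with $\min\emptyset=\infty$. Thus $\tau_k(x)<t$ exactly when the periods before $t$ contain $k$ disjoint intervals with at least $x$ customers each.

**Definition 1.** A policy has a *$k$-block guarantee at level $\delta$* under $\theta$, with parameters $(x,C)$, if

$$\mathbb P_\theta\big(R>C\,B_k(x)\big)\le\delta\quad\text{for every arrival pattern.}$$

It is *tuning-free* if, for every $\delta\in(0,1)$, it has such a guarantee under all models for some $k$, $x$ and $C$, which may depend on $\delta$. Its *depth* under $\theta$ is the least $k$ such that it has a $k$-block guarantee under $\theta$ at every level, with parameters that may depend on the level.

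Theorem 2 of Pakiman et al. (2020) has this form, with $K$ blocks at the single level $K\delta$. We also use a per-period notion.

**Definition 2.** A policy is *$(k,x,\delta)$-reliable* under $\theta$ if $\mathbb P_\theta(p_t\ne p^\star(\theta))\le\delta$ for every pattern and every $t>\tau_k(x)$.

Our benchmark is the following. Call a nonempty set of models *decided* if its members share an optimal price. A *decision tree* has root $\Theta$, splits each internal node according to mean demand at some price, and has decided leaves. Let $D$ be the least depth of such a tree. Given $\delta$, the seller can descend the tree, spending one block of $O(\ln(D/\delta))$ customers at each node, and then keep the price of the leaf. This routine policy has a $D$-block guarantee at level $\delta$.

## 3. Tuning-Free Learning

In §3.1 we define the quantity that replaces $D$. In §3.2 we state the policy, and in §3.3 we show that it is optimal.

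### 3.1. Leader Chains

**Definition 3.** A sequence $(\theta_1,\dots,\theta_\ell)$ in $\Theta$ is a *leader chain* for $\theta$ if $p^\star(\theta_\ell)\ne p^\star(\theta)$ and

$$\mu(p^\star(\theta_i);\theta_j)=\mu(p^\star(\theta_i);\theta)\qquad\text{for all } i<j .$$

Let $L(\theta)$ be the supremum of the lengths of such chains, and let $L=\max_\theta L(\theta)$.

A chain describes a seller who observes mean demand without noise, always prices for some model consistent with her observations, and is still wrong at step $\ell$.

Following Slivkins et al. (2025), $\theta'$ is a *decoy* for $\theta$ if $p^\star(\theta')\ne p^\star(\theta)$ and the two models have the same mean demand at $p^\star(\theta')$. The class is *decoy-free* if no model has a decoy.

**Proposition 1.** *If some model has a decoy, then $L=\infty$. Otherwise the optimal prices along any chain for $\theta$ are distinct and differ from $p^\star(\theta)$, so $L\le n-1$.*

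### 3.2. Algorithm

**Algorithm 1 (Pooled Follow-the-Leader).** For $t=1,\dots,T$:

1. Choose as *leader* any $\hat\theta_t\in\Theta$ that minimizes $\sum_{s<t}\sum_{i=1}^{N_s}\big(d_{si}-\mu(p_s;\hat\theta_t)\big)^2$, where $d_{si}$ is the demand of customer $i$ in period $s$.
2. Post $p_t=p^\star(\hat\theta_t)$.

This is the standard greedy rule, which we call FTL. It differs from the FTL benchmark of Pakiman et al. (2020), which takes $\delta$ as an input and refits using only the data at the current price.

### 3.3. Theoretical Results

For $\delta\in(0,1)$, define

$$w_\delta=\frac{4\max\{2v^2,\,b\bar c\}}{c^2}\,\ln\frac m\delta .$$

**Theorem 1 (FTL Serves Every Level).** *Suppose that Assumption 1 holds and $L(\theta)<\infty$. For every pattern and every $\delta\in(0,1)$, with probability at least $1-\delta$ under $\theta$, FTL posts $p^\star(\theta)$ in all periods after $\tau_{L(\theta)}(x_\delta)$, where $x_\delta=\lceil L(\theta)w_\delta\rceil$. In particular,*

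$$\mathbb P_\theta\big(R>\bar\Delta\,B_{L(\theta)}(x_\delta)\big)\le\delta .$$

The block size is logarithmic in $1/\delta$, as it is for ARL, but here $\delta$ appears only in the analysis. One might expect a policy that chooses informative prices to need fewer blocks. Our main result rules this out.

**Theorem 2 (No Tuning-Free Policy Beats FTL).** *Under Assumption 2, the following hold even for informed policies.*

*(i) If some model has a decoy, no policy is tuning-free.*

*(ii) Every tuning-free policy has depth at least $L(\theta)$ under every $\theta$.*

Thus a tuning-free policy exists exactly when the class is decoy-free, and the optimal depth under $\theta$ is then $L(\theta)$. There is no trade-off between models: a policy cannot save even one block under one model by accepting more blocks under the others.

The result also has a consequence for expected regret. Call a sequence of arrival patterns *$k$-favorable* if $B_k(x)/M\to0$ along it for every fixed $x$.

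**Corollary 1.** *Under Assumptions 1 and 2, there is a policy with $\mathbb E_\theta R/M\to0$ along every $k$-favorable sequence, under every $\theta$, if and only if $k\ge L$. In that case FTL is such a policy.*

On $D$-favorable sequences, the tree policy tuned to $\delta$ has $\limsup\mathbb E_\theta R/M\le\delta\bar\Delta$. When $D<L$, this limit can be made as small as desired by tuning, but no single policy makes it zero.

## 4. The Value of Tuning

We now consider two relaxations. In §4.1 the seller protects only finitely many levels. In §4.2 the class has a decoy, and she controls the risk in each period separately.

### 4.1. Risk Levels: One vs Several

Let $k_h$ be the least $k$ for which there are functions $x(\cdot)$ and $C(\cdot)$ with the following property. For any levels $\delta_1>\dots>\delta_h$, some policy has, under all models and for each $j$, a $k$-block guarantee at level $\delta_j$ with parameters $(x(\delta_j),C(\delta_j))$. The parameters at a level depend on that level alone, so the seller cannot simply tune to $\delta_h$.

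We compute $k_h$ through a game $\Gamma(h,k)$. In each round the seller posts a price $q$. An adversary replies with a *grade* in $[h]$ and a *value* in $\{\mu(q;\vartheta):\vartheta\in\Theta\}$. The grade represents how busy the period was.

Let $\mathcal A_j$ be the set of models that match all replies of grade at least $j$, so that $\mathcal A_1\subseteq\dots\subseteq\mathcal A_h$. These are the ambiguity sets at the $h$ levels. The seller loses on posting $q$ if, for some $j$, there have been at least $k$ replies of grade at least $j$ and $\mathcal A_j$ contains a model whose optimal price is not $q$. She wins if she never loses.

**Proposition 2.** *For a decoy-free class under Assumptions 1 and 2, $k_h$ is the least $k$ for which the seller can win $\Gamma(h,k)$. It is attained with $C=\bar\Delta$ and $x(\delta)=Z\lceil\psi^{-1}\ln(2Z/\delta)\rceil$, where $Z=h(k_h+1)$ and $\psi=\min\{c^2/(8v^2),\,c/(4b)\}$.*

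**Theorem 3 (Each Level Can Cost a New Search).** *For a decoy-free class under Assumptions 1 and 2,*

$$\max\big\{D,\ \min\{h,L\}\big\}\ \le\ k_h\ \le\ \min\{hD,\ L\}.$$

*For all $h,d\ge1$, there is such a class, with decreasing demand curves, for which $D=d$ and $k_h=hD$.*

In particular, $k_1=D$, and $k_h=L$ for $h\ge L$. The two bounds coincide when $D=1$.

Theorem 3 also limits how quickly the gap in Theorem 2 opens. Rounding $\delta\le1/e$ down to the form $\exp(-2^j)$, $j\ge1$, at most doubles $\ln(1/\delta)$. Hence $D\lceil\log_2\ln(1/\delta_0)\rceil$ blocks, with sizes as in Proposition 2, cover all levels down to a small $\delta_0$. Long chains therefore bind only far in the tail. On the other hand, if $D=1<L$, a second level already doubles the number of blocks.

### 4.2. Decoys: Summable vs Non-Summable Risk

With a decoy, the seller must keep rechecking her price, and each check may fall in a busy period. The next result says how rare the checks can be.

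Let $1\ge\epsilon_D\ge\epsilon_{D+1}\ge\cdots$ be positive numbers tending to zero. Call this sequence *attainable* if there are a policy and block sizes $x_k$ such that the policy is $(k,x_k,\epsilon_k)$-reliable under every model for every $k\ge D$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and some model has a decoy. The sequence $(\epsilon_k)$ is attainable if and only if $\sum_k\epsilon_k=\infty$.*

A risk of $1/k$ after $k$ blocks is therefore attainable, and a risk of order $1/(k\ln^2k)$ is not, however large the blocks. Without tuning, reaching risk $\delta$ takes $L$ blocks in a decoy-free class and roughly $1/\delta$ blocks in any other class.

## 5. Problem Instances

**Separated curves.** If distinct models never have the same mean demand, then $D=L=1$, and tuning saves no blocks.

**Linear or exponential demand.** Distinct curves in either family meet at most once. If two curves with different optimal prices meet at the optimal price of one of them, there is a decoy and Theorem 4 applies. Otherwise $L\le2$. Indeed, by Proposition 1, the third member of a chain for $\theta$ would meet $\theta$ at two distinct prices.

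**A price ladder.** Let $n\ge2$, let the prices be $2^1,\dots,2^n$, and let $\Theta=[n]$. Under $\theta$, a customer buys at price $2^i$ with probability

$$0.9\ \text{ if } i<\theta,\qquad 0.6\ \text{ if } i=\theta,\qquad 2^{-n}\ \text{ if } i>\theta .$$

Then $p^\star(\theta)=2^\theta$. The class is decoy-free because the value $0.6$ identifies $\theta$, and bisection gives $D\le\lfloor\log_2n\rfloor$. The sequence

$$1,2,\dots,\theta-1,\ n,n-1,\dots,\theta+1$$

is a leader chain for $\theta$, so $L(\theta)=n-1$ for every $\theta$. With 15 prices, a tuned seller needs 3 blocks and a tuning-free seller needs 14.

**A ladder with a revealing price.** Add the price $1$, with purchase probability $0.9+\theta/(20n)$. It is never optimal and it separates all models, so $D=1$. The chains are unchanged, and Theorem 3 gives $k_h=\min\{h,n-1\}$. A price that identifies the model in one block does not reduce the depth of a tuning-free policy.

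## 6. Conclusion

When prices are sticky, the risk level determines how a seller can learn. With one level she can follow a decision tree. With all levels she must allow for every sequence of mistakes that a consistent greedy seller could make, and following the leader is optimal.

Our results are exact in the number of blocks, but we have not optimized the constants in the block sizes. Sharpening those constants and treating infinite model classes remain open.

## References

Auer P, Cesa-Bianchi N, Fischer P (2002) Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47:235–256.

Brown LD, Low MG (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24(6):2524–2535.

Cheung WC, Simchi-Levi D, Wang H (2017) Dynamic pricing and demand learning with limited price experimentation. *Operations Research* 65(6):1722–1731.

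Dann C, Lattimore T, Brunskill E (2017) Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*.

Devroye L, Lerasle M, Lugosi G, Oliveira RI (2016) Sub-Gaussian mean estimators. *Annals of Statistics* 44(6):2695–2725.

Graves TL, Lai TL (1997) Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization* 35(3):715–743.

Jia Z, Qian J, Rakhlin A, Wei CY (2024) How does variance shape the regret in contextual bandits? *NeurIPS*.

Karajgikar VS, Borrero JS, Vogiatzis C (2026) Minimum information for bounded regret: Greedy maximum-likelihood learning with deterministic feedback. arXiv:2612.30808.

Liu J, Li Y, Wang R, Yang LF (2024) Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*.

Pakiman P, Chen B, Nadarajah S, Jasin S (2020) Adaptive risk mitigation in demand learning. arXiv:2011.10690, revised version.

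Pelc A (2002) Searching games with errors: Fifty years of coping with liars. *Theoretical Computer Science* 270:71–109.

Qiao M, Wu K (2026) Adversarially batched online learning. arXiv:2611.17500.

Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Slivkins A, Xu Y, Zuo S (2025) Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

---

# Electronic Companion

## EC.1. Proofs

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $u$ with probability at most $1/u$. We take $1/b=\infty$ when $b=0$.

The *reading* of a sample of demands at price $q$ is the element of $\{\mu(q;\vartheta):\vartheta\in\Theta\}$ nearest to the sample average. The constant $\psi$ is as in Proposition 2.

**Lemma EC.1.** *Under Assumption 1, consider independent draws from $\nu(q;\theta)$. The probability that, for some $s\ge z$, the reading of the first $s$ draws differs from $\mu(q;\theta)$ is at most $2e^{-\psi z}$.*

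**Proof.** Let $\zeta_i$ be the centered draws, and let $\lambda=\min\{c/(2v^2),1/b\}$. A wrong reading at $s$ requires $|\sum_{i\le s}\zeta_i|\ge cs/2$. In that case one of the two supermartingales $\exp(\pm\lambda\sum_{i\le s}\zeta_i-\lambda^2v^2s/2)$ is at least $e^{\lambda cs/4}=e^{\psi s}$. Apply Ville's inequality to each. $\square$

**Lemma EC.2.** *Suppose that Assumption 2 holds. Fix a pattern, a possibly informed policy, and models $\theta,\vartheta_1,\dots,\vartheta_T$. Let $\mathbb Q$ be the law of the process when demands in period $s$ follow $\vartheta_s$. Let $J$ be a set of periods with $S$ customers in total. Let $F$ be an event determined by $p_1,\dots,p_t$, on which $\mu(p_s;\vartheta_s)=\mu(p_s;\theta)$ for all $s<t$ outside $J$. Then*

$$\mathbb Q(F)^2\le\kappa^S\,\mathbb P_\theta(F).$$

**Proof.** Consider the history up to the choice of $p_t$. Its likelihood ratio $d\mathbb Q/d\mathbb P_\theta$ is a product with one factor per customer. On $F$, the factors from periods outside $J$ equal $1$. Let $\Lambda$ be the product of the remaining factors. Conditioning one customer at a time gives $\mathbb E_\theta\Lambda^2\le\kappa^S$. By Cauchy–Schwarz,

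$$\mathbb Q(F)=\mathbb E_\theta[\Lambda\mathbf 1_F]\le\big(\kappa^S\,\mathbb P_\theta(F)\big)^{1/2}.\qquad\square$$

Call period $t$ *exposed* for $(k,x,C)$ if $\tau_k(x)<t$ and $\Delta N_t>C\sum_{s<t}N_s$.

**Lemma EC.3.** *Under a $k$-block guarantee at level $\delta$ with parameters $(x,C)$, the probability that some exposed period is mispriced is at most $\delta$.*

**Proof.** Mispricing an exposed period $t$ gives $R\ge\Delta N_t>C\sum_{s<t}N_s\ge C\,B_k(x)$. $\square$

### Proof of Proposition 1

If $\theta'$ is a decoy for $\theta$, then $(\theta',\dots,\theta')$ is a chain for $\theta$ of any length.

Now let the class be decoy-free, and let $(\theta_1,\dots,\theta_\ell)$ be a chain for $\theta$. If $p^\star(\theta_i)=p^\star(\theta)$ for some $i<\ell$, then $\theta_\ell$ agrees with $\theta$ at $p^\star(\theta)$, so $\theta$ is a decoy for $\theta_\ell$. Hence all prices on the chain differ from $p^\star(\theta)$. If $p^\star(\theta_i)=p^\star(\theta_j)$ with $i<j$, then $\theta_j$ agrees with $\theta$ at $p^\star(\theta_j)$, so it is a decoy for $\theta$. Hence the prices are distinct. $\square$

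### Proof of Theorem 1

**Part (1): leaders disagree with the truth on few customers.** Number the customers in order of arrival. Let $q_i$ be the price offered to customer $i$, and let $\zeta_i$ be that customer's demand minus $\mu(q_i;\theta)$. For a model $\vartheta$, put $g_i=\mu(q_i;\vartheta)-\mu(q_i;\theta)$. Let $V=\sum_ig_i^2$, where sums run over past customers.

Set $\lambda=1/\max\{2v^2,b\bar c\}$. Since $|\lambda g_i|\le1/b$, the process

$$\exp\Big(\lambda\sum_i g_i\zeta_i-\lambda^2v^2V/2\Big)$$

is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ its exponent stays below $\ln(m/\delta)$ for all $\vartheta$ and at all times. We work on this event.

If $\vartheta$ is the current leader, then $\sum_i(\zeta_i-g_i)^2\le\sum_i\zeta_i^2$, so $\sum_ig_i\zeta_i\ge V/2$. Because $\lambda v^2\le1/2$, the exponent is at least $\lambda V/4$. Hence $V<c^2w_\delta$. Every leader therefore disagrees with $\theta$ at the prices of fewer than $w_\delta$ past customers.

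**Part (2): a late mistake produces a chain that is too long.** Write $\ell=L(\theta)$. Suppose that $p_t\ne p^\star(\theta)$ for some $t>\tau_\ell(x_\delta)$. Set $\theta_{\ell+1}=\hat\theta_t$, and define $\theta_\ell,\dots,\theta_1$ backward as follows.

Suppose that $\theta_{i+1},\dots,\theta_{\ell+1}$ are leaders from periods after block $i$. There are at most $\ell$ of them, and block $i$ has at least $\ell w_\delta$ customers. By Part (1), some customer in block $i$ was offered a price at which all of them agree with $\theta$. Let $\theta_i$ be the leader in that customer's period, so that this price is $p^\star(\theta_i)$.

The result is a chain for $\theta$ of length $\ell+1$, which contradicts the definition of $L(\theta)$. $\square$

### Proof of Theorem 2

**Part (i).** Let $\theta'$ be a decoy for $\theta$, and suppose that a policy is tuning-free. Let $(k_1,x_1,C_1)$ describe its guarantee at level $1/2$, and put $S=k_1x_1$. Let $(k_2,x_2,C_2)$ describe its guarantee at level $\kappa^{-S}/5$.

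Take $k_1$ *light* periods with $x_1$ customers each, followed by $k_2+1$ *heavy* periods. Give each heavy period at least $x_2$ customers, and let their sizes grow fast enough that all are exposed for $(k_1,x_1,C_1)$ and the last is exposed for $(k_2,x_2,C_2)$.

Let $F$ be the event that every heavy period is priced at $p^\star(\theta')$. Lemma EC.3 gives $\mathbb P_{\theta'}(F)\ge1/2$. Lemma EC.2, with $J$ the light periods, then gives $\mathbb P_\theta(F)\ge\kappa^{-S}/4$. On $F$ the last period is mispriced under $\theta$, so Lemma EC.3 also gives $\mathbb P_\theta(F)\le\kappa^{-S}/5$. This is a contradiction.

**Part (ii).** Let $(\theta_1,\dots,\theta_\ell)$ be a chain for $\theta$. Suppose that a tuning-free policy has depth at most $\ell-1$ under $\theta$.

*The levels.* Put $S_0=0$, and for $j=1,\dots,\ell+1$ set

$$\delta_j=(\ell+2)^{-2}\kappa^{-S_{j-1}}.$$

For $j\le\ell$, let $(k_j,x_j,C_j)$ describe the guarantee at level $\delta_j$ under all models, and put $S_j=S_{j-1}+k_jx_j$. Let $(x,C)$ be the parameters of the $(\ell-1)$-block guarantee under $\theta$ at level $\delta_{\ell+1}$.

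*The pattern.* There are $\ell$ stages. Stage $j$ consists of $k_j$ light periods with $x_j$ customers each, followed by one heavy period $t_j$. Choose the sizes $N_{t_j}\ge x$ successively, large enough that $t_j$ is exposed for $(k_j,x_j,C_j)$ and $t_\ell$ is also exposed for $(\ell-1,x,C)$. The latter is possible because $\ell-1$ heavy periods precede $t_\ell$. The levels do not depend on the heavy sizes, so the construction is not circular. By Lemma EC.3,

$$\mathbb P_{\theta_j}\big(p_{t_j}\ne p^\star(\theta_j)\big)\le\delta_j\quad(j\le\ell),\qquad \mathbb P_\theta\big(p_{t_\ell}\ne p^\star(\theta)\big)\le\delta_{\ell+1}.\tag{EC.1}$$

*The contradiction.* Let $\mathbb Q$ be the law under which the light periods of stage $j$ follow $\theta_j$ and all heavy periods follow $\theta$. For $j\le\ell$, let $F_j$ be the event that $p_{t_i}=p^\star(\theta_i)$ for all $i<j$ and $p_{t_j}\ne p^\star(\theta_j)$. Let $F_{\ell+1}$ be the event that $p_{t_i}=p^\star(\theta_i)$ for all $i\le\ell$. These $\ell+1$ events partition the sample space.

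For $j\le\ell$, apply Lemma EC.2 with the model $\theta_j$, taking $J$ to be the light periods of the stages before $j$. Its hypothesis holds for two reasons. The light periods of stage $j$ follow $\theta_j$. On $F_j$, each earlier heavy period has a price $p^\star(\theta_i)$ with $i<j$, at which $\theta$ and $\theta_j$ agree. Hence, by (EC.1),

$$\mathbb Q(F_j)^2\le\kappa^{S_{j-1}}\delta_j=(\ell+2)^{-2}.$$

For $F_{\ell+1}$, apply the lemma with the model $\theta$, taking $J$ to be all light periods. Since $p^\star(\theta_\ell)\ne p^\star(\theta)$, (EC.1) gives

$$\mathbb Q(F_{\ell+1})^2\le\kappa^{S_\ell}\delta_{\ell+1}=(\ell+2)^{-2}.$$

Summing yields $1\le(\ell+1)/(\ell+2)$, a contradiction. Both parts use a single pattern, so they apply to informed policies. $\square$

### Proof of Corollary 1

If $k\ge L$, Theorem 1 gives $\mathbb E_\theta R/M\le\bar\Delta\big(B_k(x_\delta)/M+\delta\big)$ for FTL and every $\delta$. This proves sufficiency.

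Conversely, suppose that a policy has the stated property. We claim that for every $\delta$ there is an $x$ such that it is $(k,x,\delta)$-reliable under all models.

If not, then for some $\delta$ and $\theta$ and for infinitely many integers $i$, there are a pattern and a period $t>\tau_k(i)$ that is mispriced with probability greater than $\delta$. Replace $N_t$ by a positive number at least $i\sum_{s<t}N_s$, and empty all later periods. This does not change the law of $p_t$. The new patterns form a $k$-favorable sequence with $\mathbb E_\theta R\ge\delta\Delta M/2$, which is a contradiction. The claim follows.

The proof of Theorem 2(ii) uses the guarantees only through (EC.1), which reliability also supplies. That proof therefore gives $k\ge\ell$ for every chain of length $\ell$. Hence $k\ge L$. $\square$

### Proof of Proposition 2

The state of the game consists of the sets $\mathcal A_j$ and, for each $j$, the number of replies of grade at least $j$, truncated at $k$. There are finitely many states. By backward induction, either the seller has a winning strategy or the adversary can force a loss within some fixed number $T_0$ of rounds.

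**Part (1): a winning adversary rules out $k$ blocks.** Suppose that functions $x(\cdot)$ and $C(\cdot)$ have the property defining $k_h$ for this $k$. Put $x_0=0$, and successively choose decreasing levels and sizes

$$\delta_j<n^{-2T_0}\kappa^{-T_0x_{j-1}},\qquad x_j=\max\{x_{j-1},x(\delta_j)\}.$$

Run the policy for these levels against the adversary, with horizon $T_0$. When the adversary replies with grade $j$ and value $a$, let $x_j$ customers arrive. Draw their demands from a model whose mean at the posted price is $a$.

There are at most $n^{T_0}$ complete plays. Some price sequence $(q_1,\dots,q_t)$ that ends in a loss therefore has probability at least $n^{-T_0}$. Let $F$ be the event that the policy posts this sequence. Let $j$ and $\theta\in\mathcal A_j$ witness the loss, so that $q_t\ne p^\star(\theta)$.

The sequence determines $N_1,\dots,N_{t-1}$ and the models used in those periods. At least $k$ of these periods have $x(\delta_j)$ or more customers. Complete the pattern with an $N_t$ large enough that period $t$ is exposed for $(k,x(\delta_j),C(\delta_j))$, followed by empty periods.

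The policy does not see future arrivals. Hence $F$ has the same probability under this fixed pattern and fixed sequence of models as it had against the adversary. Apply Lemma EC.2, with $J$ the rounds of grade below $j$, and then Lemma EC.3:

$$n^{-2T_0}\le\kappa^{T_0x_{j-1}}\,\mathbb P_\theta(F)\le\kappa^{T_0x_{j-1}}\delta_j<n^{-2T_0}.$$

This is a contradiction.

**Part (2): a winning strategy gives a policy.** Put $Z=h(k+1)$ and $z_j=\lceil\psi^{-1}\ln(2Z/\delta_j)\rceil$, which is nondecreasing in $j$. The policy simulates the game. Each round is a *run* of consecutive periods at the price $q$ that the strategy prescribes.

At the start of a run, let $j$ be the lowest grade with $\mathcal A_j\ne\emptyset$. If there is none, stop simulating and keep the current price. Otherwise there are two cases.

- If fewer than $k$ replies have grade at least $j$, the run ends with the first period at which it has at least $z_j$ customers.
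- Otherwise it is a *holding* run. It ends with the first period at which it has at least $z_j$ customers and its reading differs from $\mu(q;\vartheta)$ for every $\vartheta\in\mathcal A_j$.

When a run ends, its reading is recorded as the value. The grade is the largest $i$ for which the run has at least $z_i$ customers, so it is at least $j$. A completed holding run empties $\mathcal A_j$. There are thus at most $k+1$ runs for each $j$, and at most $Z$ in total.

Fix $\theta$ and $\ell\in[h]$. By Lemma EC.1, with probability at least $1-\delta_\ell$, every reading based on at least $z_\ell$ customers in any run is correct. On this event $\theta\in\mathcal A_\ell$ throughout, so $j\le\ell$ in every run. Let $t>\tau_k(Zz_\ell)$. We show that $p_t=p^\star(\theta)$.

*Case 1: some run has at least $z_\ell$ customers at the end of a period before $t$ and does not end there.* It must be a holding run. Its reading equals both $\mu(q;\theta)$ and $\mu(q;\vartheta)$ for some $\vartheta\in\mathcal A_j$. The reading remains correct, so the run never ends. Because the strategy is winning, $q=p^\star(\vartheta)$. Because $\vartheta$ is not a decoy for $\theta$, we get $p_t=q=p^\star(\theta)$.

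*Case 2: there is no such run.* Consider one of the first $k$ blocks of size $Zz_\ell$. Suppose that it does not contain the last period of a completed run of grade at least $\ell$. Then every run contributes fewer than $z_\ell$ customers to the block, so the block has fewer than $Zz_\ell$ customers, which is impossible. Hence at least $k$ replies of grade at least $\ell$ precede period $t$. Since $\theta\in\mathcal A_\ell$ and the strategy is winning, $p_t=p^\star(\theta)$.

In both cases $R\le\bar\Delta\,B_k(Zz_\ell)$, which is the required guarantee at level $\delta_\ell$. $\square$

### Proof of Theorem 3

Theorem 1 gives $k_h\le L$. For the remaining bounds we use Proposition 2.

**Part (1): $k_h\ge D$.** The adversary always uses grade $h$. At any price, some value leaves $\mathcal A_h$ nonempty and reduces its optimal tree depth by at most one. Otherwise a shallower tree would exist. After fewer than $D$ such replies, $\mathcal A_h$ is nonempty and undecided, so with $k<D$ the seller loses.

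**Part (2): $k_h\ge\min\{h,L\}$.** Let $\ell=\min\{h,L\}$ and $k=\ell-1$. Take a chain $(\theta_1,\dots,\theta_\ell)$ for some $\theta$. One exists because deleting initial terms of a chain leaves a chain.

For $j=1,\dots,\ell-1$, the adversary answers $k$ rounds according to $\theta_j$ with grade $j$, and then one round according to $\theta$ with grade $h$. By induction and the chain property, $\theta_j\in\mathcal A_j$ just before that last round. The seller must therefore post $p^\star(\theta_j)$ in it or lose.

At the end there have been $k$ replies of grade $h$, and $\mathcal A_h$ contains both $\theta_\ell$ and $\theta$. The next price loses.

**Part (3): $k_h\le hD$.** Fix a tree of depth $D$. In each round, let $j$ be the lowest grade with $\mathcal A_j\ne\emptyset$; if there is none, any price is safe. If $\mathcal A_j$ is decided, the seller posts its optimal price. Otherwise she *searches*, by posting the price at the deepest node that contains $\mathcal A_j$.

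Suppose that she loses $\Gamma(h,hD)$ at grade $\ell$. Then $\mathcal A_\ell$ is nonempty and undecided, since otherwise its nonempty subset $\mathcal A_j$ would have prescribed the right price. It was therefore undecided at all earlier times. Group the earlier rounds of grade at least $\ell$ by the value $j\le\ell$ in force when they were played.

Within a group, the search rounds occur at strictly increasing depths along one path. If there were $D$ of them, their replies would lead from the root to a leaf that contains $\mathcal A_\ell$. This is impossible, so there are at most $D-1$.

Now consider a round in the group in which $\mathcal A_j$ is decided, with price $q$. If some $\vartheta\in\mathcal A_j$ matched the reply, every model in $\mathcal A_\ell$ would agree with $\vartheta$ at $q=p^\star(\vartheta)$. As there are no decoys, $\mathcal A_\ell$ would be decided. The reply therefore empties $\mathcal A_j$. So each group has at most one such round, and group $\ell$ has none.

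The total is at most $\ell(D-1)+\ell-1<hD$, which contradicts the loss.

**Part (4): a class with $k_h=hD$.** Let $U=hd+1$, and call the elements of $[U]$ *addresses*. A model is a pair $(u,s)$, where $u\in[U]$ and $s=(s_a)_{a\in[U]}$ with $s_a\in[U]^{d-1}$. Take distinct positive prices of three kinds, each with a *code* that depends on the model:

- One *index* price has code $u$.
- For $a\in[U]$ and $i\in[d-1]$, the *data* price $(a,i)$ has code $s_{a,i}$.
- For $a\in[U]$ and $z\in[U]^{d-1}$, the *target* price $(a,z)$ has code $U+1$ if $(a,z)=(u,s_u)$, and code $0$ otherwise.

Let demand at price $p$ be Gaussian with unit variance and mean $(1+\eta\cdot\text{code})/p$. For small $\eta>0$, every mean curve is decreasing. The optimal price of $(u,s)$ is the target $(u,s_u)$. The code $U+1$ certifies optimality, so the class is decoy-free. The index price followed by $d-1$ data prices determines the optimal price, so $D\le d$.

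We show that the adversary wins with $k=hd-1$. The *default* reply has grade $h$, with code $1$ at a data price and code $0$ at a target price. An address is *fresh* if none of its data or target prices has been posted. At most $k$ default replies will be given, so at least two addresses are always fresh.

In stage $j=1,\dots,h-1$, the adversary picks a fresh address $u_j$. It answers the index price with code $u_j$ and grade $j$, and all other prices by default. The stage ends with its $d$-th default reply.

While the stage lasts, $\mathcal A_j$ is nonempty. To see this, take $u=u_j$ and let $s_a$ be all ones for $a\ne u_j$. At most $d-1$ prices with address $u_j$ have been posted. If none is a target, let $s_{u_j}$ be all ones. Otherwise some coordinate of $s_{u_j}$ has not been queried. Set the other coordinates to $1$, and choose this one to avoid the posted targets.

After $k$ rounds of the stage, the seller must therefore post target prices or lose. So each stage ends within $k+d$ rounds.

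In the final stage, the adversary picks a fresh address $u_h$ and plays $d-1$ rounds, all with grade $h$. It answers the index price with code $u_h$, and other prices by default. There have now been $(h-1)d+d-1=k$ replies of grade $h$, and $\mathcal A_h$ is undecided:

- If the index price was posted in the final stage, at most $d-2$ prices with address $u_h$ were posted. Some coordinate of $s_{u_h}$ is then unqueried and has at least two admissible values.
- Otherwise, two fresh addresses with $s$ all ones give two models in $\mathcal A_h$ with different optimal prices.

The next price loses, so $k_h\ge hd$. By Part (3), $hd\le k_h\le hD\le hd$. Hence $D=d$ and $k_h=hD$. $\square$

### Proof of Theorem 4

**Part (1): necessity.** Suppose that the sequence is attainable and summable. Let $\theta'$ be a decoy for $\theta$, and put $\epsilon_i=1$ for $0\le i<D$. By dominated convergence, there is a $k_0\ge D$ with

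$$\sum_{i\ge0}\min\{\epsilon_{k_0},\epsilon_i\}\le\tfrac12 .$$

Put $S=k_0x_{k_0}$, and choose $k_1\ge D$ with $\epsilon_{k_1}<\kappa^{-S}/4$. Take $k_0$ light periods with $x_{k_0}$ customers each, followed by $k_1+1$ heavy periods with $\max_{D\le k\le k_1}x_k$ customers each.

Under $\theta'$, a heavy period preceded by $i$ heavy periods is mispriced with probability at most $\min\{\epsilon_{k_0},\epsilon_i\}$. So the event $F$ that all heavy periods are priced at $p^\star(\theta')$ has $\mathbb P_{\theta'}(F)\ge1/2$. Lemma EC.2 gives $\mathbb P_\theta(F)\ge\kappa^{-S}/4>\epsilon_{k_1}$. This contradicts reliability under $\theta$ in the last period.

**Part (2): sufficiency.** Let $z_1\le z_2\le\cdots$ be integers, chosen below. Divide time into consecutive *epochs*, where epoch $i$ ends with the first period at which it has at least $z_i$ customers. Every period $t>\tau_k(z_k)$ lies in an epoch $i\ge k+1$. With $x_k=z_k$, it therefore suffices to price each epoch $i>D$ wrongly with probability at most $\epsilon_{i-1}$.

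A *search* descends a fixed tree of depth $D$, using $D$ epochs. In each of them it posts the price at the current node and moves to the child that matches the reading, or to any child if none matches. Once at a leaf it stays there. Its output is the optimal price of that leaf. Search $0$ uses epochs $1,\dots,D$.

Since the series diverges, the later epochs can be split into consecutive finite windows $W$ with $\sum_{i\in W}\epsilon_{i-1}\ge2$. Searches $1,2,\dots$ receive $D$ windows each, in order. A search uses one epoch from each of its windows, drawn with probability proportional to $\epsilon_{i-1}$. In all other epochs of the windows of search $s$, the policy posts the output of search $s-1$.

Let $I_s$ be the last epoch in the windows of search $s+1$. This index does not depend on the $z_i$. Choose the $z_i$ nondecreasing and large enough that

$$2De^{-\psi z_i}\le\epsilon_{I_s}/2$$

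for every epoch $i$ available to search $s$. By Lemma EC.1, the output of search $s$ is wrong with probability at most $\epsilon_{I_s}/2$. This is at most $\epsilon_{i-1}/2$ for every epoch $i$ in which that output may be posted.

Epoch $i>D$ is itself drawn for a search with probability at most $\epsilon_{i-1}/2$. Adding the two probabilities completes the proof. $\square$
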